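# Offline Constrained Reinforcement Learning under Data Reuse: The Optimal Rate with $m$ Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study primal-dual methods for offline constrained reinforcement learning in which an oracle fits critics by minimizing an empirical Lagrangian and an actor builds a policy from them. Ko, Tewari and Hong proved an $\epsilon^{-2}$ sample bound for one such method, PDOCRL. Their bound also contains the log-size of the actor's policy class, which can grow with the number of rounds. We show that when the critic oracle is run on $m$ successive batches of a dataset of size $n$, the optimal error is $n^{-(1-2^{-m})/2}$ up to logarithmic factors. The lower bound holds for every actor that sees states through their rewards and the action gaps of the returned critics. It needs only two actions and one constraint, and it holds with exact oracles and a known optimal density ratio. An oracle-efficient algorithm attains the bound with a single stationary policy and no policy-class term. Thus PDOCRL needs about $\epsilon^{-4}$ samples with every such actor, two batches need about $\epsilon^{-8/3}$, and $\Theta(\log\log n)$ batches are necessary and sufficient for $\widetilde O(\epsilon^{-2})$.

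## 1 Introduction

In offline constrained reinforcement learning, a learner uses logged transitions to find a policy with high reward whose auxiliary returns meet given thresholds. The data may cover only an optimal policy, and their distribution $\mu_D$ is usually unknown.

Ko, Tewari and Hong [14] address this setting with PDOCRL. In each round, a critic oracle minimizes an empirical Lagrangian on the whole dataset, and a no-regret actor updates the policy from the returned critics. With density-ratio class $\mathcal W$, critic class $\mathcal Q$ and policy class $\Pi$, they bound the error by a multiple of $\sqrt{\log(|\mathcal W||\Pi||\mathcal Q|)/n}$.

The difficulty is that $\Pi$ must contain every policy the actor can produce. For exponential weights run for $T$ rounds, counting gives $\log|\Pi|\approx T\log|\mathcal Q|$. Balancing this against regret $T^{-1/2}$ yields error $n^{-1/4}$. The loss could come from the union bound, from the choice of actor, or from reusing the data. We therefore ask:

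> *Can a better actor or a better analysis give PDOCRL the rate $n^{-1/2}$? If not, how often must the critic's data be changed to reach it?*

We answer both questions for actors that build their policies from the action gaps of the returned critics. Such an actor may use unbounded computation, need not have low regret, and may tune itself on the data. If the critic oracle uses $m$ successive batches, every such actor has worst-case error $\widetilde\Omega(n^{-(1-2^{-m})/2})$. PDOCRL is the case $m=1$.

The obstruction is a loss of information. On the batch used to select them, the returned critics can be independent of a variable that they depend on in the population. The actor then cannot expose the resulting constraint violation by querying that batch. We nest this effect so that each batch uncovers at most one more level of the critic class.

We also give a matching algorithm for every $m$, using the same optimization primitives as PDOCRL. Table 1 summarizes the results.

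**Table 1: Error rates, omitting problem constants and logarithmic factors other than $\log|\Pi|$.**

| Method | Batches | Output | Error |
|---|---|---|---|
| PDOCRL [14] | 1 | Mixture | $\lesssim\sqrt{\log\lvert\Pi\rvert/n}$ |
| PDOCRL with exponential weights | 1 | Mixture | $\lesssim n^{-1/4}$ |
| Any method in Definition 1 (**Theorem 1**) | $m$ | Mixture or stationary | $\gtrsim n^{-(1-2^{-m})/2}$ |
| Algorithm 1 (**Theorem 2**) | $m$ | Stationary | $\lesssim n^{-(1-2^{-m})/2}$ |
| Algorithm 1 (**Corollary 3**) | $\lceil\log_2\log n\rceil$ | Stationary | $\lesssim n^{-1/2}$ |

### 1.1 Related work

**Offline actor-critic and primal-dual methods.** The Lagrangian in [14] comes from Gabbianelli et al. [11]. Policy-class terms also occur in pessimistic actor-critic bounds [7, 23, 24]. For imitation learning, Moulin, Neu and Viano [20] combine exponential weights with a best-response critic and obtain $\epsilon^{-4}$ for general classes. These are upper bounds, and they do not show whether the loss is necessary.

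**Lower bounds for offline RL.** Foster et al. [10] and Liu, Snyder and Wei [18] prove hardness from assumptions on value functions and coverage. Our instances also realize the optimal density ratio and are statistically easy. Li, Zhang and Jiang [16] prove a lower bound for actors with restricted information, which is the closest in form to ours. Their obstruction is distribution shift for parametric policies and persists with infinite data. Ours is a finite-sample effect with data from an optimal policy.

**Data reuse.** Aggregating features selected on one sample is a standard way to overfit in adaptive data analysis [6, 8]. In stochastic convex optimization, Amir et al. [2] show that full-batch methods need $\Omega(\epsilon^{-4})$ iterations or dimension-dependent sample sizes. Our bound holds for any polynomial number of iterations. Doubly exponential schedules also arise in batched bandits [12, 22], where batching limits exploration. Here all data are available from the start.

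**Techniques.** The lower bound uses the fact that selection under exponential-tailed noise tilts a distribution, as in [15, 19]. Its levels follow the idea of chain constructions in oracle complexity [21]. The algorithm draws on recursive regularization and localization [1, 9] and on eliminating the policy from a regularized Lagrangian [5]. Its analysis uses offset symmetrization [17].

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$, $Q(s,\pi)=\sum_a\pi(a\mid s)Q(s,a)$ and $B\Delta^I=\{\lambda\in\mathbb R_+^I:\|\lambda\|_1\le B\}$. We write $\operatorname{co}$ for the convex hull. Logarithms are natural unless a base is shown.

### 2.1 Constrained reinforcement learning

A constrained Markov decision process (CMDP) has a measurable state space, a finite action set $\mathcal A$, a start state $s_0$, a discount $\gamma$, an unknown kernel $P$, and known rewards $r_0,\dots,r_I$ in $[0,1]$. Let $Q_i^\pi$ be the action-value function for $r_i$, and let $\bar J_i(\pi)=(1-\gamma)Q_i^\pi(s_0,\pi)$.

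An optimal policy $\pi^*$ maximizes $\bar J_0$ subject to $\bar J_i\ge\tau_i$ for $i\in[I]$. We denote its normalized occupancy measure by $\mu^{\pi^*}$ and define

$$\operatorname{err}(\pi)=\max\Big\{\bar J_0(\pi^*)-\bar J_0(\pi),\ \max_{i\in[I]}\big(\tau_i-\bar J_i(\pi)\big)\Big\}.$$

The returns of a mixture are the averages of the returns of its components.

### 2.2 Offline dataset and Lagrangian

The data are $n$ independent triples with $(s_j,a_j)\sim\mu_D$ and $s_j'\sim P(\cdot\mid s_j,a_j)$. Put $r_\lambda=r_0+\sum_i\lambda_ir_i$, and define $Q_\lambda^\pi$ likewise. For a batch $D\subseteq[n]$, the empirical Lagrangian is

$$\widehat L_D(w,\pi;Q,\lambda)=(1-\gamma)Q(s_0,\pi)+\frac1{|D|}\sum_{j\in D}w(s_j,a_j)\big(r_\lambda(s_j,a_j)+\gamma Q(s_j',\pi)-Q(s_j,a_j)\big)-\langle\lambda,\tau\rangle.$$

Let $L$ be its expectation, and let $\mathcal L(\pi,\lambda)=\bar J_0(\pi)+\sum_i\lambda_i(\bar J_i(\pi)-\tau_i)$.

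We use the assumptions of [14], with realizability for all stationary policies. The classes $\mathcal W$ and $\mathcal Q$ are convex hulls of at most $N$ functions each. Since $\widehat L_D$ is affine in each of $w$ and $Q$, concentration for a fixed policy depends only on $\log N$.

**Assumption 1.**

1. *(Slater)* Some policy has $\bar J_i\ge\tau_i+\varphi$ for all $i\in[I]$, where $\varphi>0$. Put $B=1+1/\varphi$.
2. *(Values)* For every stationary $\pi$, the class $\mathcal Q$ contains $Q_0^\pi$ and $Q_0^\pi+BQ_i^\pi$ for $i=0,\dots,I$.
3. *(Density ratio)* Some $w^*\in\mathcal W$ satisfies $w^*\mu_D=\mu^{\pi^*}$.
4. *(Boundedness)* All $w\in\mathcal W$ satisfy $0\le w\le C$. All $Q\in\mathcal Q$ satisfy $\|Q\|_\infty\le V:=(1+B)/(1-\gamma)$.

The flow equation and the Bellman equation give, respectively,

$$L(w^*,\pi^*;Q,\lambda)=\mathcal L(\pi^*,\lambda),\qquad L(w,\pi;Q_\lambda^\pi,\lambda)=\mathcal L(\pi,\lambda).\tag{1}$$

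## 3 Main results for offline constrained RL

### 3.1 Batched primal-dual methods

Given returned critics $Q_1,\dots,Q_t$, the *record* of a state $s$ consists of its rewards $r_i(s,a)$ and all its action gaps $Q_{t'}(s,a)-Q_{t'}(s,a')$ for $t'\le t$. The actor's *view* consists of a random seed, the logged actions, and the records of $s_0$ and of all $s_j,s_j'$.

**Definition 1.** An *$m$-batch method* fixes nonempty sets $D_1,\dots,D_m\subseteq[n]$, which may overlap. It runs at most $T$ rounds in $m$ consecutive phases. Round $t$ of phase $k$ proceeds as follows.

1. The variables $w_t\in\mathcal W$ and $\lambda_t$ are chosen by any rule.
2. From its view, the actor chooses any map from records to action distributions. This defines $\pi_t$.
3. The critic oracle returns $Q_t\in\arg\min_{Q\in\mathcal Q}\widehat L_{D_k}(w_t,\pi_t;Q,\lambda_t)$.

The actor uses its view to end each phase. From its final view, it outputs any mixture of maps from records to action distributions.

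PDOCRL is a one-batch method when its policy oracle is state-wise exponential weights, mirror descent, follow-the-regularized-leader, an optimistic variant of these, or regret matching. The definition also allows step sizes and stopping times chosen from the view, queries made only to probe the oracle, and arbitrary post-processing of the gaps.

The restriction is that the actor has no other information about states. For example, it is not handed a small policy class containing $\pi^*$.

### 3.2 Lower bound for every actor

**Theorem 1.** *There are absolute constants $c,c'>0$ with the following property. Let $n\ge2$ and $T\ge m\ge1$. For every $m$-batch method with at most $T$ rounds, there is an instance satisfying Assumption 1, with an exact deterministic critic oracle and*

$$|\mathcal A|=2,\quad I=1,\quad\gamma=\varphi=\tfrac12,\quad\mu_D=\mu^{\pi^*},\quad\mathcal W=\{1\},\quad C=1,\quad\log N\le c'\log(nT),$$

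*on which, with probability at least $1-1/n$, the output satisfies*

$$\operatorname{err}(\widehat\pi)\ge\frac{c}{m\log^{3/2}(nT)}\;n^{-(1-2^{-m})/2}.$$

The number $N$ depends only on $n,T,m$, so the method may be tuned to it. Since $w^*\equiv1$ is given, a learner that knew $\mu_D$ could recover $\pi^*$ without data. The whole error is therefore a cost of policy extraction.

The proof is in Appendix A. Each decision state carries hidden Gaussians $u_1,\dots,u_{m+1}$. The reward favors the action $\operatorname{sign}(u_1)$, and the constraint depends on the other coordinates. The action gap of a critic at level $\ell$ is a noisy reading of

$$\theta_\ell u_\ell-bu_{\ell+1},\qquad b\approx n^{-1/2}.$$

A policy that relies on level $\ell$ becomes negatively correlated with $u_{\ell+1}$, which a critic at the next level should detect. We design the class so that the oracle's selection cancels the term $-bu_{\ell+1}$ on batch $\ell$. After $m$ batches, the last level is still undiscovered.

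If $\theta_\ell^2=b\theta_{\ell+1}$, everything the actor knows about a new state is independent of $\sum_\ell\theta_\ell u_\ell$. This forces an error of order $\theta_1$. Solving the recursion from $\theta_{m+1}=1$ gives $\theta_1=b^{1-2^{-m}}$.

**Remark 1.** If the oracle may have optimization error $O(|D_k|^{-1/2})$, the theorem also holds when records contain the critics' full values in place of their gaps. See Appendix A.4.

### 3.3 Oracle-efficient algorithm with the matching rate

Let $q=\max\{2,\log|\mathcal A|\}$, and let $\|\cdot\|$ be the $\ell_{q/(q-1)}$ norm on $\mathbb R^{\mathcal A}$. For a policy $\pi$ and a step size $R>0$, define

$$\Psi^R_{\pi,Q}(s)=\max_{p\in\Delta(\mathcal A)}\Big\{\langle p,Q(s,\cdot)\rangle-\frac V{2R}\|p-\pi(s)\|^2\Big\}.$$

The maximizer defines a policy $\operatorname{prox}^R_\pi(Q)$, which depends on $Q$ only through its gaps. Let $G^R_\pi(w;Q,\lambda)$ and $\widehat G^R_{\pi,D}(w;Q,\lambda)$ be $L$ and $\widehat L_D$ with $Q(\cdot,\pi)$ replaced by $\Psi^R_{\pi,Q}$.

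For a large absolute constant $c_1$ and confidence level $\delta$, set

$$\beta=c_1q\log n\sqrt{\frac{m\log(2n|\mathcal A|)\log(2mIN/\delta)}n},\qquad\epsilon=\beta^{1-2^{-m}},\qquad R_k=\frac1\beta\Big(\frac\beta\epsilon\Big)^{2^k-1}.$$

> **Algorithm 1: Batched PDOCRL**
>
> Take disjoint batches $D_1,\dots,D_m$ of size $\lfloor n/m\rfloor$. Let $\pi_0$ be uniform.
>
> **For** $k=1,\dots,m$:
>
> 1. Set $(\bar Q,\bar\lambda)\gets(0,0)$.
> 2. **For** $t=0,\dots,n^2$:
>    - $\pi\gets\operatorname{prox}^{R_k}_{\pi_{k-1}}(\bar Q)$.
>    - $w\gets\arg\max_{w\in\mathcal W}\big\{\widehat G^{R_k}_{\pi_{k-1},D_k}(w;\bar Q,\bar\lambda)-\frac{V\beta}{C|D_k|}\sum_{j\in D_k}w(s_j,a_j)^2\big\}$.
>    - $(Q,\lambda)\gets\arg\min_{\mathcal Q\times B\Delta^I}\widehat L_{D_k}(w,\pi;\cdot,\cdot)$.
>    - $(\bar Q,\bar\lambda)\gets\frac t{t+2}(\bar Q,\bar\lambda)+\frac2{t+2}(Q,\lambda)$.
> 3. Set $\pi_k\gets\operatorname{prox}^{R_k}_{\pi_{k-1}}(\bar Q)$.
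>
> **Return** $\pi_m$.

The $w$-step is a Euclidean projection onto the evaluation vectors of $\mathcal W$, as in the implementation of the $w$-player in [14]. The $(Q,\lambda)$-step separates into two linear minimizations. The actor uses only gaps, so Algorithm 1 is an $m$-batch method.

**Theorem 2.** *Suppose Assumption 1 holds, $n\ge2$ and $\beta\le1$. With probability at least $1-\delta$, Algorithm 1 returns a stationary policy with*

$$\operatorname{err}(\pi_m)\le11\,m\,CV\beta^{1-2^{-m}}.$$

The proof is in Appendix B. Phase $k$ may overfit by about $\beta R_k$. The next phase can repair this at a proximal cost of only $(\beta R_k)^2/R_{k+1}$, and this square produces the exponent $2^{-m}$.

**Corollary 3.** *Among batched methods with polynomially many rounds, $(1+o(1))\log_2\log n$ batches are necessary and sufficient for error $n^{-1/2}\operatorname{polylog}(n,N)$, with the other problem parameters fixed.*

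*Proof.* For $m=\lceil\log_2\log n\rceil$, we have $\beta^{-2^{-m}}=O(1)$, so Theorem 2 gives sufficiency. For smaller $m$, Theorem 1 requires $n^{2^{-m-1}}\le\operatorname{polylog}n$. Hence $m\ge\log_2\log n-O(\log\log\log n)$. ∎

### 3.4 Adaptation to offline unconstrained RL

The unconstrained algorithm of [14] competes with any policy whose density ratio lies in $\mathcal W$. The same rates hold for that task. For the lower bound, use our instance with reward $(r_0+r_1)/8$, critic class $\mathcal Q/4$, and the data-generating policy as comparator. Inequality (6) below then gives the claim. For the upper bound, set $\lambda=0$ and replace $\pi^*$ by the comparator in Appendix B.

## 4 Conclusion

For the methods of Definition 1, the number of batches given to the critic determines the optimal exponent. No actor improves on $n^{-1/4}$ with one batch, while about $\log_2\log n$ batches give $n^{-1/2}$ without a policy-class term. We have not optimized the dependence on $C$, $\gamma$ or $\varphi$. It remains open whether an actor can do better by combining an exact oracle with the action-independent part of the critics.

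## Appendix A: Proof of Theorem 1

### A.1 Construction of the instance

Let $n_k=|D_k|$, and let $K=(nT)^{c_0}$ for a sufficiently large absolute integer $c_0$. Put

$$H=\log K,\qquad\sigma=\frac1{48H},\qquad b=\frac1{\sqrt{nH}},\qquad\theta_\ell=b^{1-2^{\ell-m-1}}\quad(\ell\in[m+1]).$$

Then $\theta_\ell\le1$ and $\theta_\ell^2=b\theta_{\ell+1}$. Write $\operatorname{cl}(t)$ for $t$ clipped to $[-24H,24H]$, so that $|\sigma\operatorname{cl}(t)|\le1/2$.

**The CMDP.** A vector $z$ consists of independent standard Gaussians

$$u_\ell\ \ (\ell\in[m+1]),\qquad\xi_{\ell\alpha}\ \ (\ell\in[m]),\qquad\eta_{\ell\alpha}\ \ (0\le\ell\le m),\qquad\alpha\in[K].$$

The actions are $\pm1$, and $\gamma=1/2$. Both actions at $s_0$ lead to a random decision state $z$. Action $a$ at $z$ leads to an absorbing state $(z,o_0,o_1)$. The bits $o_0,o_1$ are conditionally independent, with means

$$\frac12+\frac{\sigma a}{2m}\operatorname{cl}(\theta_1u_1)\qquad\text{and}\qquad\frac12+\frac{\sigma a}{2m}\sum_{\ell=2}^{m+1}\operatorname{cl}(\theta_\ell u_\ell).$$

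Set $r_0(s_0,+1)=r_1(s_0,-1)=1$, and set $r_i=o_i/2$ at absorbing states. All other rewards are zero.

Let $\pi^*$ play $\operatorname{sign}(u_1)$ at decision states and $+1$ elsewhere. It maximizes $\bar J_0$ and has $\bar J_1(\pi^*)=1/16$, so it is optimal for the threshold $\tau_1=1/16$. Switching its action at $s_0$ gives Slater margin $1/2$. Hence $B=3$ and $V=8$. Take $\mu_D=\mu^{\pi^*}$ and $\mathcal W=\{1\}$.

For every policy, with $a$ denoting its action at the decision state,

$$\bar J_0(\pi)+\bar J_1(\pi)=\frac58+\frac\sigma{16m}\,\mathbb E_\pi\Big[a\sum_{\ell=1}^{m+1}\operatorname{cl}(\theta_\ell u_\ell)\Big].\tag{2}$$

**The critic class.** For functions $x,y$ of $z$, define

$$F[x,y](s,a)=\begin{cases}0&s=s_0,\\ \sigma\big(a\operatorname{cl}(x(z))-2\operatorname{cl}(y(z))\big)&s=z,\\ -2\sigma\operatorname{cl}(y(z))&s=(z,o_0,o_1).\end{cases}$$

Draw independent scales $\rho_{\ell\alpha}>0$ whose squares are exponential with mean $2$. They are parameters of the class, and we fix them at the end. The product of such a scale and an independent standard Gaussian has characteristic function $1/(1+t^2)$, so it has the Laplace density $e^{-|t|}/2$ [3].

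For $\ell\in[m]$, put

$$x_{\ell\alpha}=\theta_\ell u_\ell-bu_{\ell+1}+\xi_{\ell\alpha},\qquad h_{\ell\alpha}=bu_{\ell+1}\xi_{\ell\alpha}-\tfrac12b^2u_{\ell+1}^2.$$

The family $\mathcal F$ consists of the zero function and the following critics:

- *Exact critics:* $E_\ell=F[\theta_\ell u_\ell,0]$ for $\ell\in[m+1]$.
- *Level $0$:* $F_{0\alpha}=F[0,8\rho_{0\alpha}\eta_{0\alpha}]$.
- *Level $\ell\in[m]$:* $F_{\ell\alpha}=F[x_{\ell\alpha},\ \rho_{\ell\alpha}\eta_{\ell\alpha}+\sqrt{n_\ell}\,h_{\ell\alpha}]$.

Partition the state-action pairs into seven cells: the two pairs at $s_0$, all decision pairs, and the absorbing pairs for each value of $(o_0,o_1)$. Let $\mathcal B$ contain the $2^7$ functions with values in $\{0,5\}$ that are constant on cells. Set

$$\mathcal Q=\operatorname{co}(\mathcal B+\mathcal F)=\operatorname{co}\mathcal B+\operatorname{co}\mathcal F.$$

Its members are bounded by $6.5\le V$, and $\log N=O(H)$. Minimization over $\mathcal Q$ separates across the two summands. The oracle returns the first minimizer in a fixed ordering of each.

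To check realizability, note that $Q_i^\pi=o_i$ at absorbing states and $Q_i^\pi(s_0,\cdot)\in[0,5/4]$. At decision states,

$$Q_0^\pi=\frac14+\frac{E_1}{4m},\qquad Q_1^\pi=\frac14+\frac1{4m}\sum_{\ell\ge2}E_\ell.$$

Each of $Q_0^\pi$, $4Q_0^\pi$ and $Q_0^\pi+3Q_1^\pi$ is thus a member of $\operatorname{co}\mathcal B$ plus a nonnegative combination of the $E_\ell$ of total weight at most one. Assumption 1 holds.

### A.2 Scores of the critics

Say that sample $j$ has type $0$, $1$ or $2$ according to whether it starts at $s_0$, a decision state or an absorbing state. Each sample involves exactly one vector $z_j$. These vectors are i.i.d. and independent of the types.

For a queried policy $\pi$, define

$$(c_j,e_j)=\begin{cases}\big(\frac12\sum_aa\,\pi(a\mid z_j),\ 1\big)&\text{type }0,\\ (-\operatorname{sign}(u_1(z_j)),\ -1)&\text{type }1,\\ (0,\ -1)&\text{type }2.\end{cases}$$

Write $\langle c,x\rangle_k=n_k^{-1/2}\sum_{j\in D_k}c_jx(z_j)$, and define

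$$\operatorname{score}(F[x,y])=\langle e,y\rangle_k-\langle c,x\rangle_k.$$

If no clipping occurs on the sample, $F[x,y]$ contributes exactly $-\sigma n_k^{-1/2}\operatorname{score}(F[x,y])$ to $\widehat L_{D_k}$. The oracle therefore maximizes the score over $\mathcal F$. Its choice from $\mathcal B$ depends only on the types, the observed bits and $\pi(s_0)$.

Define

$$S_\ell=\operatorname{score}(E_\ell)=-\theta_\ell\langle c,u_\ell\rangle_k,\qquad O^k_{\ell\alpha}=\rho_{\ell\alpha}\langle e,\eta_{\ell\alpha}\rangle_k,\qquad\Lambda_{k\alpha}=\sum_{j\in D_k^0}h_{k\alpha}(z_j),$$

where $D_k^0$ is the set of type-$0$ indices in $D_k$. For fixed $k$, the offsets $O^k_{\ell\alpha}$ are independent Laplace variables. They are also independent of the types, the bits, and all $u$ and $\xi$ coordinates.

**Lemma 4.** *With probability at least $1-1/(2n)$, the following hold for all indices.*

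1. *No clipping occurs on the sample, and $|u_\ell(z_j)|\le3\sqrt H$.*
2. *Both $|\sqrt{n_\ell}\langle e,h_{\ell\alpha}\rangle_k|$ and $|\Lambda_{k\alpha}|$ are at most $14\sqrt H$.*
3. *$|O^k_{\ell\alpha}|\le2H$, and $A^k_\ell=\{\alpha:O^k_{\ell\alpha}\ge H/2\}$ has at least $\sqrt K/4$ elements.*
4. *For $\ell\ge1$, the average of $\xi_{\ell\alpha}(z_j)$ over $\alpha\in A_\ell^k$ has absolute value at most $\sqrt{H/n}$.*

*Proof.* A standard Gaussian exceeds $3\sqrt H$ in absolute value with probability at most $2K^{-4.5}$. A Laplace variable exceeds $tH$ in absolute value with probability $K^{-t}$. Bounding every sampled $u$ and $\xi$ by $3\sqrt H$, and every sampled $\rho\eta$ by $3H$, gives part 1.

Condition on the types and on $u$ coordinates satisfying this bound. Since $nb^2=1/H$, each quantity in part 2 is Gaussian, with variance at most $9$ and mean at most $9/2$ in absolute value. This gives part 2.

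The size of $A^k_\ell$ is binomial with mean $\sqrt K/2$, so the Laplace tail and a Chernoff bound give part 3. This set is independent of the $\xi$ coordinates. The averages in part 4 are therefore conditionally centered Gaussians with variance at most $4/\sqrt K$.

There are $O(nT^2K)$ events, each failing with probability $O(K^{-2})$. A union bound finishes the proof. ∎

On this event, $b|\langle c,u_{\ell+1}\rangle_k|\le3$ for every query. Consequently, for $\ell\in[m]$,

$$\Big|\operatorname{score}(F_{\ell\alpha})-\big(S_\ell+O^k_{\ell\alpha}-\langle c,\xi_{\ell\alpha}\rangle_k\big)\Big|\le17\sqrt H.\tag{3}$$

### A.3 Each batch uncovers at most one level

Call $F_{k\alpha}$ *promoted* if

$$Y_{k\alpha}:=O^k_{k\alpha}+\Lambda_{k\alpha}\ge H/4.$$

Define a *reference run* of the same actor on the same data. In phase $k$, its oracle maximizes the score only over levels $0,\dots,k-1$ and the promoted critics of level $k$. It chooses from $\mathcal B$ as before.

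**Lemma 5.** *With probability at least $1-1/(2n)$, for every $k$, every phase-$k$ query $c$ of the reference run satisfies:*

1. *$|\langle c,u_\ell\rangle_k|\le6\sqrt H$ for all $\ell>k$.*
2. *$|\langle c,\xi_{\ell\alpha}\rangle_k|\le3\sqrt H$ if $\ell>k$, or if $\ell=k$ and $F_{k\alpha}$ is not promoted.*

*Proof.* Fix $k$. Let $\Omega=(u_\ell(z_j))_{\ell>k,\,j\in D_k^0}$, and let $\omega$ be its row $\ell=k+1$. Let $\mathcal H$ collect:

- the seed, the types and the observed bits;
- all sampled $u$ coordinates outside $\Omega$;
- all scales and sampled $\xi,\eta$ coordinates of levels below $k$;
- the coordinates $\xi_{k\alpha}(z_j)$ for $j\notin D_k^0$.

Type-$0$ samples reveal no bits, so $\Omega$ is independent of $\mathcal H$. Put

$$X_\alpha=(\xi_{k\alpha}(z_j)-b\omega_j)_{j\in D_k^0}.$$

Let $Z_\alpha=(X_\alpha,Y_{k\alpha})$ if $F_{k\alpha}$ is promoted, and let $Z_\alpha=\bot$ otherwise.

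For $j\in D_k^0$ we have $x_{k\alpha}(z_j)=\theta_ku_k(z_j)+X_{\alpha j}$. Thus $\mathcal H$ and $Z_\alpha$ determine a promoted critic's gaps on the data and its score for any phase-$k$ query. The gaps and scores of lower levels are determined by $\mathcal H$. Hence the reference run through phase $k$ is a function of $(\mathcal H,Z_1,\dots,Z_K)$.

We show that this tuple is almost independent of $\Omega$. Given $(\mathcal H,\Omega)$, the $Z_\alpha$ are independent. Moreover,

$$\Lambda_{k\alpha}=\Lambda(X_\alpha),\qquad\text{where}\quad\Lambda(X)=b\,\omega^\top X+\tfrac12b^2\|\omega\|_2^2.$$

If $\phi$ denotes the standard Gaussian density, then $X_\alpha$ has density $\phi(X+b\omega)=\phi(X)e^{-\Lambda(X)}$. So $(X_\alpha,Y_{k\alpha})$ has density

$$\tfrac12\phi(X)\,e^{-\Lambda(X)-|y-\Lambda(X)|}\ \le\ \tfrac12\phi(X)\,e^{-y},\tag{4}$$

with equality whenever $y\ge\Lambda(X)$. The right side does not depend on $\omega$.

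Let $\nu$ have the density on the right of (4) for $y\ge H/4$, with its remaining mass at $\bot$. By (4), the conditional law of $Z_\alpha$ is within total variation

$$\mathbb P_{X\sim\phi}\big(\Lambda(X)>H/4\big)$$

of $\nu$. Under $\phi$, the variable $\Lambda(X)$ is Gaussian with variance $v=b^2\|\omega\|_2^2$ and mean $v/2$. If $\|\omega\|_\infty\le3\sqrt H$, then $v\le9$, and this probability is at most $\exp(-(H/4-9/2)^2/18)\le K^{-3}$.

We may therefore replace all $Z_\alpha$ by independent draws from $\nu$, changing the joint law by at most $K^{-2}+2nK^{-4.5}$ in total variation. After the replacement, all queries through phase $k$ are independent of $\Omega$.

The type-$0$ part of $\langle c,u_\ell\rangle_k$ is then conditionally a centered Gaussian with variance at most one. The type-$1$ part does not depend on the query. It has the same property because $u_\ell$ is independent of $u_1$. Each part exceeds $3\sqrt H$ in absolute value with probability at most $2K^{-4.5}$, which gives part 1.

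For part 2, first let $\ell>k$. The reference run through phase $k$ is independent of $\xi_{\ell\alpha}$, so the same Gaussian bound applies. If $\ell=k$, apply that bound to the reference run with $F_{k\alpha}$ deleted, which is independent of $\xi_{k\alpha}$. When $F_{k\alpha}$ is not promoted, the two runs agree through phase $k$.

Summing over phases, rounds and critics gives failure probability $O(T^2K^{-2})\le1/(2n)$. ∎

**Lemma 6.** *On the events of Lemmas 4 and 5, the actual run equals the reference run. In particular, no exact critic is ever selected.*

*Proof.* Suppose the runs agree before a round of phase $k$, so that they make the same query. We show that every member of $\mathcal F$ excluded by the reference oracle is strictly beaten by an included one. Recall that $H$ is large, by the choice of $c_0$.

Fix $1\le\ell\le k$. All critics indexed by $A_\ell^k$ are included. For $\ell=k$, this holds because $Y_{k\alpha}\ge H/2-14\sqrt H\ge H/4$. Averaging (3) over $A_\ell^k$ and using Lemma 4(4) shows that one of them has score at least

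$$S_\ell+H/2-18\sqrt H.\tag{5}$$

This beats $E_\ell$.

A level-$k$ critic that is not promoted has $O^k_{k\alpha}\le H/4+14\sqrt H$. By (3) and Lemma 5, its score is at most $S_k+H/4+34\sqrt H$. This is less than (5) with $\ell=k$.

Finally, (3) and Lemma 5 bound the scores of $E_\ell$ and $F_{\ell\alpha}$ for $\ell>k$ by $2H+26\sqrt H$. Some level-$0$ critic has score at least $4H$. It beats all of these, and also the zero function. ∎

### A.4 Error of the returned policy

On the event of Lemma 6, the record of a decision state is a function of its coordinates $x_{\ell\alpha}$. For a fresh decision state, let $U=\sum_{\ell=1}^{m+1}\theta_\ell u_\ell$. Then

$$\operatorname{Cov}(U,x_{\ell\alpha})=\theta_\ell^2-b\theta_{\ell+1}=0.$$

These variables are jointly Gaussian, so $U$ is independent of the entire record. Every component of the output mixture therefore has $\mathbb E[aU]=0$. In contrast, $\mathbb E_{\pi^*}[aU]=\theta_1\sqrt{2/\pi}$.

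Replacing $U$ by the clipped sum in (2) changes either expectation by at most $(m+1)e^{-(24H)^2/2}\le\theta_1/10$. Since $\tau_1=\bar J_1(\pi^*)$, equation (2) gives

$$\big(\bar J_0(\pi^*)-\bar J_0(\widehat\pi)\big)+\big(\tau_1-\bar J_1(\widehat\pi)\big)\ge\frac{\sigma\theta_1}{32m}.\tag{6}$$

Hence

$$\operatorname{err}(\widehat\pi)\ge\frac{\sigma\theta_1}{64m}\ge\frac{n^{-(1-2^{-m})/2}}{3072\,mH^{3/2}}.$$

This holds with probability at least $1-1/n$ over the scales, data and seed. Some fixed choice of scales achieves the same probability over the data and seed alone. This proves Theorem 1. ∎

**Proof of Remark 1.** Replace each $F[x,y]$ by $F[x,0]$, but let the oracle keep using the original scores. Assumption 1 still holds. On the event of Lemma 4, the deleted terms change each objective value by $O(\sigma H/\sqrt{n_k})=O(n_k^{-1/2})$. Outside this event, let the oracle minimize exactly.

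A returned critic's values are now determined by its gaps, its summand in $\mathcal B$, and the cell of the state-action pair. That summand is a function of $\mathcal H$ and the query, and it is constant over decision states. The proofs above therefore apply unchanged. ∎

## Appendix B: Analysis of the batched algorithm

### B.1 Properties of the proximal step

The dual of $\|\cdot\|$ is the $\ell_q$ norm. We have $\|v\|_q\le e\|v\|_\infty$ and $\|v\|\le\|v\|_1\le e\|v\|$. We use the fact that $\frac12\|\cdot\|^2$ is differentiable and $\frac1{q-1}$-strongly convex with respect to $\|\cdot\|$ [4].

**Lemma 7.** *Fix a state and suppress it from the notation. Let $Q,Q'\in\mathcal Q$ and $d=\|\operatorname{prox}^R_\pi(Q)-\pi\|$. Then $|\Psi^R_{\pi,Q}|\le V$, and:*

1. *$\frac{Vd^2}{2R}\le\Psi^R_{\pi,Q}-\langle\pi,Q\rangle\le4VR$.*
2. *$\|\operatorname{prox}^R_\pi(Q)-\operatorname{prox}^R_\pi(Q')\|\le\frac{eqR}V\|Q-Q'\|_\infty$.*
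3. *$\Psi^R_{\pi',Q'}-\Psi^R_{\pi,Q}\le\|Q'-Q\|_\infty+\frac{Vd}R\|\pi'-\pi\|$.*

*Proof.* The value $\Psi^R_{\pi,Q}$ lies between $\langle\pi,Q\rangle$ and $\max_aQ(a)$. Let $p^*$ be the maximizer. Optimality along the segment from $\pi$ to $p^*$ gives $\langle p^*-\pi,Q\rangle\ge Vd^2/R$, which is the lower bound in part 1. The upper bound follows from $eVd-Vd^2/(2R)\le e^2VR/2$. Part 2 follows from strong convexity.

For part 3, changing $Q'$ to $Q$ costs at most $\|Q'-Q\|_\infty$. Let $\zeta$ be the gradient of $\frac V{2R}\|\cdot\|^2$ at $p^*-\pi$. Then $\|\zeta\|_q=Vd/R$, and $\langle Q-\zeta,p-p^*\rangle\le0$ for all $p\in\Delta(\mathcal A)$. By convexity,

$$\langle p,Q\rangle-\frac V{2R}\|p-\pi'\|^2\le\Psi^R_{\pi,Q}+\langle Q-\zeta,p-p^*\rangle+\langle\zeta,\pi'-\pi\rangle.$$

Maximizing over $p$ finishes the proof. ∎

### B.2 Lagrangian estimation

Write $g=(Q,\lambda)$ and $\mathcal G=\mathcal Q\times B\Delta^I$. The second inequality below bounds the cost of repairing one phase's overfitting in the next phase.

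**Lemma 8.** *Fix $R,R'>0$ and a policy $\pi$ independent of a batch $D$ of size $n'=\lfloor n/m\rfloor$. Write $\pi_f=\operatorname{prox}^R_\pi(f)$. With probability at least $1-\delta/m$, for all $w\in\mathcal W$, $g\in\mathcal G$ and $f\in\mathcal Q$,*

$$\widehat G^R_{\pi,D}(w;g)\ge G^R_\pi(w;g)-CV\beta,\tag{7}$$

$$G^{R'}_{\pi_f}(w;g)\ge\widehat L_D(w,\pi_f;g)-CV\Big(\beta+\frac{\beta^2R^2}{R'}\Big).\tag{8}$$

*Proof.* Both inequalities are affine in $w$, so it suffices to treat its $N$ generators. Hoeffding's inequality over the generators of $\mathcal W$, $\mathcal Q$ and $B\Delta^I$ controls the terms $w(r_\lambda-Q)$ to within $CV\beta/2$. The terms at $s_0$ agree in (7) and have the required order in (8).

It remains to treat the next-state terms. Fix $w$, rescale so that $V=1$, and put $\chi=\gamma w(s,a)/C\in[0,1]$. Let $\widehat{\mathbb E}$ denote the batch average. Functions of a state are evaluated at $s'$.

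**A chaining bound.** Any member of $\mathcal Q$ is within $t$, on all pairs $(s_j',a)$, of an average of $O(t^{-2}\log(2n|\mathcal A|))$ generators. This follows by sampling generators and applying Hoeffding's inequality (Maurey's argument). So the log covering number of $\mathcal Q^2$ in this sup norm is $O(t^{-2}\log(2n|\mathcal A|)\log(2N))$.

Consider vectors $h\in[-1,1]^{n'}$ indexed by a subset of $\mathcal Q^2$. Suppose they are $M$-Lipschitz, with $M\ge1$, from this sup norm to the root-mean-square norm. For independent random signs $\varsigma_j$, Dudley's entropy integral, truncated at $1/\sqrt{n'}$, gives

$$\mathbb E_\varsigma\sup_h\frac1{n'}\sum_j\varsigma_jh_j\le M\beta_0,\qquad\beta_0=O\Big(\log n\sqrt{\frac{\log(2n|\mathcal A|)\log(2N)}{n'}}\Big).\tag{9}$$

The family $\chi\Psi^R_{\pi,Q}$ has $M=1$. Symmetrization and McDiarmid's inequality give (7).

**An offset for (8).** Let $\Psi=\Psi^{R'/2}_{\pi_f,Q}$ and $d=\|\operatorname{prox}^{R'/2}_{\pi_f}(Q)-\pi_f\|$. We have

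$$Q(\cdot,\pi_f)\le\Psi-\frac{d^2}{R'},\qquad\Psi^{R'}_{\pi_f,Q}\ge\Psi+\frac{d^2}{2R'}.$$

The first inequality is Lemma 7(1). The second follows by substituting the maximizer for $R'/2$ into the problem for $R'$. Thus

$$Z:=\sup_{Q,f}\Big\{\widehat{\mathbb E}[\chi Q(\cdot,\pi_f)]-\mathbb E[\chi\Psi^{R'}_{\pi_f,Q}]\Big\}\le\sup_{Q,f}\Big\{(\widehat{\mathbb E}-\mathbb E)[\chi\Psi]-\frac{(\widehat{\mathbb E}+\mathbb E)[\chi d^2]}{2R'}\Big\}.$$

Introduce a ghost sample and swap paired observations at random. The offset is unchanged by these swaps, so

$$\mathbb EZ\le2\,\mathbb E\sup_{Q,f}\Big\{\frac1{n'}\sum_j\varsigma_j\chi_j\Psi_j-\frac{\widehat{\mathbb E}[\chi d^2]}{2R'}\Big\}.\tag{10}$$

**Localization.** Condition on the batch. Since $d^2/R'\le2$, the offset in (10) lies in $[0,1]$. For $i\in[n]$, let slice $i$ contain the pairs $(Q,f)$ whose offset lies in $[(i-1)/n,i/n]$.

Take two pairs in this slice at sup distance at most $t$, and mark the second by a tilde. Lemma 7(2), and Lemma 7(3) applied in both directions, give

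$$|\Psi_j-\widetilde\Psi_j|\le t+\frac{2\max\{d_j,\widetilde d_j\}}{R'}\,eqRt.$$

On this slice, $\chi d$ has root mean square at most $\sqrt{2R'i/n}$. So (9) applies to $\chi\Psi$ with $M=1+16qR\sqrt{i/(nR')}$. The expected supremum in (10) over the slice is at most

$$\beta_0+16q\beta_0R\sqrt{\frac i{nR'}}-\frac{i-1}n\le\beta_0+\frac1n+\frac{64q^2\beta_0^2R^2}{R'}.$$

Changing one sign changes each slice's supremum by at most $2/n'$. Taking the maximum over $n$ slices therefore adds $O(\sqrt{\log n/n'})$ in expectation. Hence $\mathbb EZ=O(\beta_0+q^2\beta_0^2R^2/R')$.

Changing one observation changes $Z$ by at most $2/n'$. McDiarmid's inequality and a union bound over the generators of $\mathcal W$ prove (8), for $c_1$ large enough. ∎

### B.3 Optimization within a phase

Let $g_k$ be the final value of $(\bar Q,\bar\lambda)$ in phase $k$. Let $w_k$ solve the $w$-step at $g_k$.

**Lemma 9.** *For every $k\in[m]$,*

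$$\min_{g\in\mathcal G}\widehat L_{D_k}(w_k,\pi_k;g)\ge\max_{w\in\mathcal W}\widehat G^{R_k}_{\pi_{k-1},D_k}(w;g_k)-2CV\beta.$$

*Proof.* Let $\Phi(g)$ be the optimal value of the $w$-step at $g$. It is convex, because $\Psi$ is convex in $Q$ and $w\ge0$. The evaluation vector of its maximizer $w(g)$ is the Euclidean projection of

$$\frac C{2V\beta}\Big(r_\lambda(s_j,a_j)+\gamma\Psi^{R_k}_{\pi_{k-1},Q}(s_j')-Q(s_j,a_j)\Big)_{j\in D_k}$$

onto the evaluation vectors of $\mathcal W$. By the chain rule, the derivative of $\Phi$ at $g$ is the linear part of $\widehat L_{D_k}(w(g),\operatorname{prox}^{R_k}_{\pi_{k-1}}(Q);\cdot)$. The first step of the inner loop lands in $\mathcal G$, and the later steps are Frank–Wolfe steps for $\Phi$.

Move $g$ by a fraction $t$ of a segment in $\mathcal G$. Projections are nonexpansive, so $w(g)$ moves by $O(Ct/\beta)$ in root mean square. By Lemma 7(2), the policy moves by $O(qR_kt)$ in $\ell_1$ at each state. Since $R_k\le1/\beta$, the derivative of $\Phi$ along the segment is Lipschitz with constant $M=O(CVq/\beta)$.

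The usual Frank–Wolfe recursion [13] for the suboptimality $\Delta_t$ is

$$\Delta_{t+1}\le\frac t{t+2}\Delta_t+\frac{2M}{(t+2)^2}.$$

As $\Delta_1=O(CV)$, it gives $\Phi(g_k)-\min_{\mathcal G}\Phi=O(M/n^2)$.

Let $\Gamma=\widehat L_{D_k}(w_k,\pi_k;g_k)-\min_g\widehat L_{D_k}(w_k,\pi_k;g)$. A step of length $\min\{1,\Gamma/M\}$ toward the minimizer would lower $\Phi$ by at least $\min\{\Gamma/2,\Gamma^2/(2M)\}$. Hence $\Gamma=O(M/n)\le CV\beta$, for $c_1$ large enough.

Finally, the proximal penalty is nonnegative, so $\widehat L_{D_k}(w_k,\pi_k;g_k)\ge\widehat G^{R_k}_{\pi_{k-1},D_k}(w_k;g_k)$. The penalty in the $w$-step lies in $[0,CV\beta]$, so this last value is within $CV\beta$ of its maximum over $w$. ∎

### B.4 Proof of Theorem 2

The schedule, extended to $k=m+1$, satisfies

$$R_1=\frac1\epsilon,\qquad\frac{\beta^2R_k^2}{R_{k+1}}=\epsilon,\qquad R_{m+1}=\epsilon,\qquad\beta\le\epsilon.$$

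For $k\in[m+1]$, define

$$v_k=\min_{g\in\mathcal G}\max_{w\in\mathcal W}G^{R_k}_{\pi_{k-1}}(w;g).$$

**First phase.** Choose $w=w^*$, and choose $p=\pi^*(s)$ in the definition of $\Psi$. The proximal penalty is at most $2V/R_1$ at each state, and $\mathbb E_{\mu_D}w^*=1$. By (1) and feasibility of $\pi^*$,

$$v_1\ge\bar J_0(\pi^*)-2V\epsilon.$$

**From one phase to the next.** The policy $\pi_{k-1}$ is independent of batch $D_k$. Apply Lemma 8 with $\pi=\pi_{k-1}$, $R=R_k$ and $R'=R_{k+1}$. With probability at least $1-\delta$, its conclusions hold in all phases. Using (8), then Lemma 9 and (7),

$$v_{k+1}\ge\min_g\widehat L_{D_k}(w_k,\pi_k;g)-CV(\beta+\epsilon)\ge v_k-CV(4\beta+\epsilon)\ge v_k-5CV\epsilon.$$

**Returned policy.** For $\lambda\in B\Delta^I$, Assumption 1 and convexity give $(Q_\lambda^{\pi_m},\lambda)\in\mathcal G$. By (1) and Lemma 7(1),

$$v_{m+1}\le\mathcal L(\pi_m,\lambda)+4CV\epsilon.$$

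Since $C\ge1$, the three bounds combine to give

$$\mathcal L(\pi_m,\lambda)\ge\bar J_0(\pi^*)-11mCV\epsilon\qquad\text{for all }\lambda\in B\Delta^I.\tag{11}$$

Taking $\lambda=0$ bounds the suboptimality. For feasibility we argue as in [14]. Slater's condition gives a multiplier $\lambda^*\ge0$ with $\|\lambda^*\|_1\le1/\varphi$ and $\mathcal L(\pi,\lambda^*)\le\bar J_0(\pi^*)$ for every $\pi$.

Suppose the largest constraint violation of $\pi_m$ is $v>0$. Put mass $B$ on that constraint in (11). Then

$$Bv-11mCV\epsilon\le\bar J_0(\pi_m)-\bar J_0(\pi^*)\le v/\varphi.$$

Since $B-1/\varphi=1$, we obtain $v\le11mCV\epsilon$. ∎
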